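# Trace-Norm Generalization: Tilting the Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Gutflaish, Kontorovich, Sabato, Biller and Sofer (2019). The theorem bounds the gap between the true and the empirical Lipschitz loss, uniformly over probability matrices of bounded trace norm. The known argument uses a second sample, random signs, and the contraction principle. Ours uses none of these. We add a linear term to the objective, which makes each entry of its maximizer a monotone function of the corresponding entry of the noise. The nonlinear part of the objective then has a known sign in expectation, and can be dropped. The only probabilistic results we quote are Hoeffding's lemma and McDiarmid's inequality. We obtain the full theorem, with 32 in place of its unspecified constant.

## 1 Introduction

Suppose that a system records, once an hour, which of $n$ users accessed which of $m$ objects. After $T$ hours, an analyst fits a matrix of access probabilities to these records, keeping its trace norm small in order to favor low rank. The fitted matrix depends on the records, so a guarantee for any single fixed matrix does not tell the analyst how well it will describe future hours. The guarantee must hold for all candidate matrices at once.

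**Problem description.** Gutflaish et al. (2019, Theorem A.1) provide such a guarantee. For an $L$-Lipschitz loss and $m\ge n$, they show that with probability at least $1-\delta$, the true and empirical losses of every candidate of trace norm at most $\gamma$ differ by at most

$$
c\,\frac{L\gamma}{n\sqrt{mT}}+L\sqrt{\frac{\ln(2/\delta)}{2Tmn}},
$$

where $c$ is a universal constant. We seek an elementary proof of this bound under the same hypotheses.

The second term comes directly from McDiarmid's inequality. The first requires two steps: (1) bounding the expected worst-case gap by the expected spectral norm of a random matrix, and (2) estimating that norm. Our contribution is in step (1), which we carry out by adding two optimality inequalities and checking a sign. For step (2) we adapt a known averaging argument, and give it in full.

## 2 Related Work

The proof of Gutflaish et al. (2019) builds on Hsieh, Natarajan, and Dhillon (2015) and on Shamir and Shalev-Shwartz (2014). For step (1), it symmetrizes using an independent copy of the sample and Rademacher signs, and then applies the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12). For step (2), it uses the random matrix theorem of Latała (2005) and Khinchine's inequality.

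Easier routes to step (2) are known. One can use an $\epsilon$-net (Vershynin 2018, Section 4.4), or average over test vectors (Catoni and Giulini 2017; Zhivotovskiy 2024; Liu, Power, and Chen 2025). We use the nested balls from the proof of Proposition 2 in Zhivotovskiy (2024), with Jensen's inequality in place of the entropy formula. We claim no novelty for this step.

Substituting one of these arguments into the original gives the simplest earlier proof that we know of. It still needs both symmetrization and contraction. The short proofs of contraction (Meir and Zhang 2003; Maurer 2016; Bandeira, Singer, and Strohmer 2026, Theorem 9.7) remove the nonlinearity one coordinate at a time. Each stage compares two maximizers and uses the symmetry of the signs to discard an absolute value. Khribch and Chérief-Abdellatif (2026) treat non-symmetric variables by dominating them, in the convex order, by a symmetric law. We also compare two maximizers, but we need no symmetry and no induction, and we keep the original noise throughout. Up to its constant, our inequality (5) also follows from symmetrization and contraction. What we add is its direct proof, which we have not seen elsewhere.

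The elementary facts behind that proof are classical. The affine dependence of a loss on a binary label underlies the loss factorization of Patrini et al. (2016). Adding two optimality inequalities is the usual proof that subgradients are monotone (Rockafellar 1970, Section 24). The sign check is a case of Chebyshev's association inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.14).

## 3 Our approach

Fix $\bar\pi\in[0,1]^{n\times m}$. Let $\mathcal D_{\bar\pi}$ be the law of a binary matrix with independent entries and mean $\bar\pi$, and let $S=(B_1,\dots,B_T)$ be an i.i.d. sample from it. The *noise matrix*

$$
Z:=\frac1T\sum_{t=1}^T B_t-\bar\pi
$$

has independent mean-zero entries and takes finitely many values.

As in Gutflaish et al. (2019), an $L$-Lipschitz loss, for $L>0$, is a function $\ell:[0,1]^2\to\mathbb R_+$ that is $L$-Lipschitz in each argument. The squared loss is an example, with $L=2$. The empirical and true losses of $\pi\in[0,1]^{n\times m}$ are

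$$
\ell(\pi,S):=\frac1{Tmn}\sum_{t,i,j}\ell\big(\pi(i,j),B_t(i,j)\big),
\qquad
\ell(\pi,\mathcal D_{\bar\pi}):=\mathbb E[\ell(\pi,S)].
$$

We write $\langle A,A'\rangle=\sum_{i,j}A(i,j)A'(i,j)$, and apply scalar functions to matrices entrywise. The trace norm $\|A\|_{\rm tr}$ is the sum of the singular values of $A$, and the spectral norm $\|A\|_{\rm sp}$ is the largest of them. A singular value decomposition $A=\sum_k\sigma_ku_kv_k^{\mathsf T}$ shows that

$$
\langle A,Z\rangle=\sum_k\sigma_k\,u_k^{\mathsf T}Zv_k\le\|A\|_{\rm tr}\|Z\|_{\rm sp}.\tag{1}
$$

Define $g(x):=\ell(x,1)-\ell(x,0)$. Then

$$
|g|\le L\quad\text{and}\quad g\text{ is }2L\text{-Lipschitz}.\tag{2}
$$

For $b\in\{0,1\}$ we have $\ell(x,b)=\ell(x,0)+b\,g(x)$, and hence

$$
\ell(\pi,S)-\ell(\pi,\mathcal D_{\bar\pi})=\frac1{mn}\langle g(\pi),Z\rangle.\tag{3}
$$

We cannot conclude from (1) directly, because the trace norm constraint is on $\pi$ and not on $g(\pi)$. Instead, we tilt $g$ to the increasing function $g(x)+3Lx$. By (1), the added linear term is cheap. We will see that at the maximizer of the tilted objective, replacing the tilted function by $5Lx$ can only increase the expected value. Only linear terms then remain.

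## 4 Convergence analysis

We use two standard facts.

* **Hoeffding's lemma** (Hoeffding 1963). If $X$ has mean zero and takes values in an interval of length $a$, then $\mathbb E[e^{\lambda X}]\le e^{\lambda^2a^2/8}$ for all real $\lambda$.
* **McDiarmid's inequality** (McDiarmid 1989). If $\psi$ is a function of $N$ independent variables, and changing any one of them changes $\psi$ by at most $\alpha$, then $\mathbb P[\psi\ge\mathbb E[\psi]+\epsilon]\le e^{-2\epsilon^2/(N\alpha^2)}$ for all $\epsilon>0$.

**Theorem 4.1** (Gutflaish et al. 2019, with an explicit constant). *Suppose that $m\ge n$, $\gamma\ge0$, $\delta\in(0,1)$ and $\bar\pi\in[0,1]^{n\times m}$, and that $\ell$ is an $L$-Lipschitz loss. With probability at least $1-\delta$ over $S\sim\mathcal D_{\bar\pi}^T$, every $\pi\in[0,1]^{n\times m}$ with $\|\pi\|_{\rm tr}\le\gamma$ satisfies*

$$
|\ell(\pi,\mathcal D_{\bar\pi})-\ell(\pi,S)|\le 32\,\frac{L\gamma}{n\sqrt{mT}}+L\sqrt{\frac{\ln(2/\delta)}{2Tmn}}.
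$$

*Proof.* Let $\Pi:=\{\pi\in[0,1]^{n\times m}:\|\pi\|_{\rm tr}\le\gamma\}$, which is compact and nonempty, and let

$$
\psi:=\frac1{mn}\max_{\pi\in\Pi}\langle g(\pi),Z\rangle.
$$

Flipping one of the $Tmn$ independent bits of $S$ moves one entry of $Z$ by $1/T$. Since $|g|\le L$, it moves $\psi$ by at most $L/(Tmn)$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$
\psi\le\mathbb E[\psi]+L\sqrt{\frac{\ln(2/\delta)}{2Tmn}}.\tag{4}
$$

**Tilting the maximizer.** We claim that

$$
\mathbb E\Big[\max_{\pi\in\Pi}\langle g(\pi),Z\rangle\Big]\le 8L\gamma\,\mathbb E\|Z\|_{\rm sp}.\tag{5}
$$

By (2), the function $h(x):=g(x)+3Lx$ is strictly increasing, and $q(x):=5Lx-h(x)=2Lx-g(x)$ is nondecreasing. For each $z\in\mathbb R^{n\times m}$, fix any maximizer $\pi_z$ of $\langle h(\pi),z\rangle$ over $\Pi$.

Let $z'$ be obtained from $z$ by adding $s>0$ to entry $(i,j)$. The optimality of $\pi_{z'}$ and of $\pi_z$ gives

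$$
\begin{aligned}
0&\le\langle h(\pi_{z'})-h(\pi_z),z'\rangle+\langle h(\pi_z)-h(\pi_{z'}),z\rangle\\
&=s\,\big(h(\pi_{z'}(i,j))-h(\pi_z(i,j))\big).
\end{aligned}
$$

Since $h$ is strictly increasing, $\pi_{z'}(i,j)\ge\pi_z(i,j)$.

Now condition on all entries of $Z$ except $X:=Z(i,j)$. By what we just showed, $q(\pi_Z(i,j))=\phi(X)$ for a nondecreasing function $\phi:\mathbb R\to\mathbb R$. By independence $X$ still has mean zero, so

$$
\mathbb E[X\phi(X)]=\mathbb E\big[X(\phi(X)-\phi(0))\big]\ge0,
$$

because $X$ and $\phi(X)-\phi(0)$ never have opposite signs. Removing the conditioning and summing over $(i,j)$, we get $\mathbb E\langle q(\pi_Z),Z\rangle\ge0$.

For every $\pi\in\Pi$, the optimality of $\pi_Z$ and (1) give

$$
\begin{aligned}
\langle g(\pi),Z\rangle
&\le\langle h(\pi_Z),Z\rangle-3L\langle\pi,Z\rangle\\
&=\langle5L\pi_Z-3L\pi,Z\rangle-\langle q(\pi_Z),Z\rangle\\
&\le8L\gamma\|Z\|_{\rm sp}-\langle q(\pi_Z),Z\rangle.
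\end{aligned}
$$

Maximizing over $\pi$ and taking expectations proves (5).

**The spectral norm.** Next we show that

$$
\mathbb E\|Z\|_{\rm sp}\le4\sqrt{m/T}.\tag{6}
$$

Let $x$ and $y$ be uniform in the Euclidean unit balls of $\mathbb R^n$ and $\mathbb R^m$, independent of each other and of $S$. Set $\lambda:=4\sqrt{mT}$.

For fixed $x,y$, the variable $x^{\mathsf T}Zy$ is the sum over $t,i,j$ of the independent mean-zero terms $x_iy_j(B_t(i,j)-\bar\pi(i,j))/T$. Each term lies in an interval of length $|x_iy_j|/T$, and the squares of these lengths sum to at most $1/T$. By Hoeffding's lemma,

$$
\mathbb E_S\big[e^{\lambda x^{\mathsf T}Zy}\big]\le e^{\lambda^2/(8T)}=e^{2m}.
$$

For fixed $Z$, choose unit vectors $u,v$ with $u^{\mathsf T}Zv=\|Z\|_{\rm sp}$. The balls of radius $1/2$ around $u/2$ and $v/2$ lie inside the unit balls. Thus $x$ and $y$ both fall in their respective small balls with probability $2^{-(n+m)}\ge e^{-2m}$. Given this event, $x$ and $y$ are independent with means $u/2$ and $v/2$, so $x^{\mathsf T}Zy$ has mean $\|Z\|_{\rm sp}/4$. By Jensen's inequality,

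$$
\mathbb E_{x,y}\big[e^{\lambda x^{\mathsf T}Zy}\big]\ge e^{-2m}\,e^{\lambda\|Z\|_{\rm sp}/4}.
$$

Averaging the first bound over $x,y$ and the second over $S$, we obtain $\mathbb E[e^{\sqrt{mT}\,\|Z\|_{\rm sp}}]\le e^{4m}$. Jensen's inequality now gives (6).

**Combining the bounds.** By (5) and (6),

$$
\mathbb E[\psi]\le\frac{32L\gamma\sqrt{m/T}}{mn}=32\,\frac{L\gamma}{n\sqrt{mT}}.
$$

Together with (3) and (4), this gives the required upper bound on $\ell(\pi,S)-\ell(\pi,\mathcal D_{\bar\pi})$ for all $\pi\in\Pi$, with probability at least $1-\delta/2$. The bound on $\psi$ used only the properties (2), which $-g$ shares. It therefore applies to the opposite difference as well, and a union bound completes the proof. $\square$

## 5 Conclusions

The convergence theorem of Gutflaish et al. can be proved in full without symmetrization, the contraction principle, Latała's theorem, or Khinchine's inequality. After a linear tilt, the maximizer responds monotonically to each entry of the noise, and this suffices to remove the Lipschitz loss. The tilting step uses only the independence and centering of the noise, so any sharper estimate of $\mathbb E\|Z\|_{\rm sp}$, for instance for sparse access data, can be inserted directly into (5). We have not tried to optimize the constant 32.
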